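# Equivariance of quantum circuits on weighted graphs by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model for graph data should not depend on how the nodes of its input are numbered. Skolik, Cattelan, Yarkoni, Bäck and Dunjko proved this for their ansatz on weighted graphs by conjugating each part of the circuit with a permutation of the qubits. In this work, we prove their theorem, at every depth and for arbitrary edge weights and node features, by one change of variables in a finite sum of product states. We also give a short, self-contained proof of their result that the depth-one ansatz can produce an optimal traveling salesperson tour, under a weaker assumption on the weights.

## I. Introduction

The behavior of a variational quantum algorithm depends strongly on its ansatz, and a natural way to choose one is to build in the symmetries of the data. For graphs, the basic symmetry is renumbering the nodes. Mernyei et al. [1] defined families of circuits that respect it. Skolik et al. [2] introduced the equivariant quantum circuit (EQC), which takes edge weights and node features as input and resembles the ansatz of the quantum approximate optimization algorithm (QAOA) [3]. Their main theorem states that renumbering the nodes only permutes the qubits of the output state.

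The proof in [2] follows the standard route: it establishes a transformation rule for each component of the circuit and then composes these rules. In this work, we treat the whole circuit at once. We write its output as a sum of product states, in which the edge weights appear only in the coefficients and each node feature appears only in its own tensor factor. Renumbering the nodes then reindexes the sum. The earlier proof is already short, so the saving is modest in length, but all of its operator transformation rules become unnecessary.

The second analytical result of [2] concerns the expressivity of the depth-one EQC on the Traveling Salesperson Problem (TSP). Here we replace a discussion of the signs of many trigonometric factors by one explicit choice of signs. None of our proofs relies on a cited result.

## II. Results

In this section, we state the equivariance theorem, derive its consequences for the learning task of [2], and turn to expressivity. Throughout, $\mathcal G$ is a graph with nodes $1,\dots,n$, real edge weights $\varepsilon_{uv}$ and node features $\boldsymbol\alpha\in\mathbb R^n$. Its weighted adjacency matrix $A$ has $A_{uv}=\varepsilon_{uv}$ on edges and zeros elsewhere. The Pauli matrices are $X,Y,Z$.

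### A. The circuit and its equivariance

The EQC has one qubit per node and alternates the unitaries

$$
U_G(A,\gamma)=\exp\Big(-i\gamma\sum_{u<v}A_{uv}Z_uZ_v\Big),\qquad
U_N(\boldsymbol\alpha,\beta)=\bigotimes_{v=1}^n \mathrm{Rx}(\alpha_v\beta),
$$

where $\mathrm{Rx}(\theta)=e^{-i\theta X/2}$. At depth $p$, with parameters $\boldsymbol\beta,\boldsymbol\gamma\in\mathbb R^p$ that we omit from the notation, it prepares

$$
|A,\boldsymbol\alpha\rangle=U_N(\boldsymbol\alpha,\beta_p)U_G(A,\gamma_p)\cdots U_N(\boldsymbol\alpha,\beta_1)U_G(A,\gamma_1)\,|+\rangle^{\otimes n}. \tag{1}
$$

For a permutation $\sigma$ of the nodes, let $P$ be the $n\times n$ permutation matrix with $(P^Tx)_v=x_{\sigma(v)}$. Let $\tilde P$ be the linear map on $n$ qubits that moves the $v$-th factor of a product state to position $\sigma(v)$, for every $v$.

**Theorem 1** (Permutation equivariance; Theorem 1 of [2]). *For every depth $p$, all parameters $\boldsymbol\beta,\boldsymbol\gamma\in\mathbb R^p$, every input $(A,\boldsymbol\alpha)$ and every permutation $\sigma$,*

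$$
|A,\boldsymbol\alpha\rangle=\tilde P\,|P^TAP,\;P^T\boldsymbol\alpha\rangle. \tag{2}
$$

This is an equality of vectors, including the global phase. The supplement of [2] places $\tilde P$ on the other side, which is the same statement with the inverse convention for $\tilde P$.

The proof in [2] has five steps. It moves conjugation by $\tilde P$ inside a matrix exponential, identifies the conjugate of the edge Hamiltonian, identifies the conjugate of $U_N$, checks that the initial state is invariant, and cancels the permutations between consecutive layers. Our proof has two: multiply out Eq. (1), and rename the summation variables. It applies $\tilde P$ only to product states, where its action is given by definition, and the initial state needs no separate treatment. The full proof is in Supplementary Section 1.

### B. Consequences for neural combinatorial optimization

In [2], the EQC builds a tour of a complete weighted graph one node at a time.

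**Definition 1** (Node selection). The partial tour initially consists of a given start node. In each step, set $\alpha_v=0$ for the nodes in the partial tour and $\alpha_v=\pi$ for the others, which are called *available*. If $u$ is the last node of the partial tour, append an available node $v$ that maximizes the Q-value

$$
Q_{A,\boldsymbol\alpha}(u,v)=A_{uv}\,\langle A,\boldsymbol\alpha|Z_uZ_v|A,\boldsymbol\alpha\rangle. \tag{3}
$$

When no node is available, close the cycle. A *run* is a sequence $(v_1,\dots,v_n)$ that can arise in this way under some resolution of ties.

Write $A'=P^TAP$ and $\boldsymbol\alpha'=P^T\boldsymbol\alpha$. As in [2], the symmetry passes from the state to the Q-values, and from there to the tours.

**Theorem 2** (Equivariant Q-values). *For all nodes $u\ne v$, we have $Q_{A',\boldsymbol\alpha'}(u,v)=Q_{A,\boldsymbol\alpha}(\sigma(u),\sigma(v))$.*

*Proof.* By Theorem 1, qubits $u,v$ of $|A',\boldsymbol\alpha'\rangle$ have the same joint state as qubits $\sigma(u),\sigma(v)$ of $|A,\boldsymbol\alpha\rangle$. Also $A'_{uv}=A_{\sigma(u)\sigma(v)}$. ∎

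**Corollary 1** (Equivariant tours). *A sequence $(v_1,\dots,v_n)$ is a run on $A'$ if and only if $(\sigma(v_1),\dots,\sigma(v_n))$ is a run on $A$.*

*Proof.* If $\sigma$ maps one partial tour to the other, it matches their available nodes. By Theorem 2, it also matches the maximizers of Eq. (3). Induct on the length of the partial tour. ∎

When no ties occur, the run from a given start node is unique, so the two output tours agree up to renumbering.

### C. Expressivity at depth one

Skolik et al. also state that the depth-one EQC can produce an optimal tour whenever the edge weights are rationally independent, that is, satisfy no nontrivial integer linear relation. For $p=1$ and $\beta=1/2$, the Q-value of moving from a visited node $u$ to an available node $v$ is

$$
Q(u,v)=\varepsilon_{uv}\sin(2\gamma\varepsilon_{uv})\prod_{w\ne u,v}\cos(2\gamma\varepsilon_{vw}). \tag{4}
$$

The formula in [2] has $\gamma$ in place of $2\gamma$, a rescaling that does not affect which tours can be produced.

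The argument in [2] quotes an approximation theorem for the sine function [4] and then looks for a factor that controls the sign of each Q-value. Prescribing the sines leaves the signs of the cosines undetermined, so these need further care. We avoid the issue by making every cosine positive. We place the angle $2\gamma\varepsilon_e$ in the first quadrant if the edge $e$ belongs to the desired tour, and in the fourth quadrant otherwise. The positive Q-values are then exactly those of tour edges.

The existence of such a $\gamma$ is a case of Kronecker's approximation theorem, which we prove directly. With $m=\binom n2$ edges, the proof only needs to exclude integer relations with coefficients of absolute value at most $4m$. Unlike rational independence, this condition can hold for finite-precision weights, such as distinct powers of $4m+1$. The formal statement and its proof, including Eq. (4), are in Supplementary Section 2.

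## III. Discussion

We have recovered the equivariance and expressivity theorems of [2] at full strength from the definition of the circuit. The expansion behind Theorem 1 also displays the role of shared parameters: every tensor factor is given by the same function of the data at its node. The expansion uses that the edge layer is diagonal. For other ansatzes with non-commuting edge terms, conjugation remains the more convenient method.

The expressivity result is an existence statement. The parameter $\gamma$ is chosen with knowledge of the tour and may be very large, so the result gives no algorithm for the TSP. It is compatible with the findings of Teo, Lee and Lau [5, 6], who analyze the small-$\gamma$ regime and report that trained EQCs behave much like nearest-neighbor heuristics. We do not determine how large $\gamma$ must be to reach an optimal tour of a typical instance.

## IV. Methods

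### A. Symmetry arguments for graph circuits

Shaydulin et al. [7] show that a symmetry preserves QAOA amplitudes if it commutes with both kinds of layer and fixes the initial state. Mernyei et al. [1] define equivariance of a circuit by a conjugation identity and justify it layer by layer, noting that a sum over edges has no preferred order. The proof in [2] extends this to weighted graphs and includes the initial state. Sauvage et al. [8] characterize the equivariant building blocks from which such models are composed. Our claim of simplicity is relative to this componentwise argument, which is the simplest earlier one that we know. The analogue of Theorem 1 for the unweighted QAOA also appears as Lemma 2.8 in the work of Beasley and Montanaro [9].

### B. Sums over paths and trigonometric averages

The tools that we use are known. The expansion in Supplementary Section 1 is a discrete Feynman sum over paths, grouped by qubit. Such sums are common in the analysis of the QAOA, for example in Hadfield, Hogg and Rieffel [10, Appendix A] and Boulebnane et al. [11]. Equation (4) is due to [2] and is a variant of the depth-one formulas of Ozaeta, van Dam and McMahon [12].

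Proving Kronecker's theorem by averaging against a product of nonnegative kernels is the method of Bohr and Jessen [13], and the kernel $(1+\cos x)^N$ is that of de la Vallée Poussin. It is also known that only relations with bounded coefficients matter at a fixed accuracy; see Gonek and Montgomery [14]. Our contribution is the use of these tools, together with the choice of quadrants, to simplify the proofs of [2].

## Supplementary discussion

### 1. Proof of permutation equivariance

*Proof of Theorem 1.* Let $\Pi_{\pm1}=(I\pm Z)/2$. The diagonal matrix $U_G(A,\gamma)$ equals $\sum_{z\in\{\pm1\}^n}e^{-\frac i2\gamma z^TAz}\bigotimes_v\Pi_{z_v}$, so multiplying out Eq. (1) gives

$$
|A,\boldsymbol\alpha\rangle=\sum_{z^1,\dots,z^p\in\{\pm1\}^n}
e^{-\frac i2\sum_k\gamma_k(z^k)^TAz^k}\;
\bigotimes_{v=1}^n\Big(\mathrm{Rx}(\alpha_v\beta_p)\Pi_{z^p_v}\cdots\mathrm{Rx}(\alpha_v\beta_1)\Pi_{z^1_v}|+\rangle\Big). \tag{5}
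$$

Write this sum for the input $(P^TAP,P^T\boldsymbol\alpha)$, and substitute $P^Tz^k$ for each summation variable $z^k$. The phase is the same as in Eq. (5), because $PP^T=I$. The $v$-th tensor factor is now the $\sigma(v)$-th factor in Eq. (5), and $\tilde P$ returns it to position $\sigma(v)$. ∎

### 2. Proof that the depth-one ansatz can generate every tour

As usual for the symmetric TSP, a tour is an undirected cycle through all nodes.

**Theorem 3** (Every tour can be generated). *Let $\mathcal G$ be a complete graph on $n\ge3$ nodes with $m=\binom n2$ positive edge weights. Suppose that*

$$
\sum_e k_e\varepsilon_e\ne0\quad\text{for every nonzero }k\in\mathbb Z^m\text{ with }\max_e|k_e|\le4m. \tag{6}
$$

*Then for every tour $T$ there is a nonempty open interval of values of $\gamma$ for which, at $p=1$ and $\beta=1/2$, every run produces $T$.*

Rationally independent weights satisfy condition (6), so taking $T$ optimal gives Theorem 3 of [2]. That theorem also has the side condition $\varepsilon_e\gamma\notin\frac\pi4+\pi\mathbb Z$. We do not need it, but it can be met within our interval because it excludes only countably many $\gamma$. Positivity of the weights is no restriction, since condition (6) excludes zero weights and Eq. (4) is even in each weight.

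*Proof.* **The Q-values.** For $\alpha_u=0$, $\alpha_v=\pi$ and $\beta=1/2$, we have $U_N^\dagger Z_uZ_vU_N=Z_uY_v$. To evaluate this observable in $U_G|+\rangle^{\otimes n}$, first measure $Z_w$ for all $w\neq v$, which commutes with it. The outcomes $z_w$ are independent uniform signs. Up to a phase, qubit $v$ is left in the state $e^{-i\gamma hZ}|+\rangle$ with $h=\sum_{w\ne v}\varepsilon_{vw}z_w$, in which $\langle Y\rangle=\sin(2\gamma h)$. Therefore

$$
\langle Z_uY_v\rangle
=\operatorname{Im}\,\mathbb E\Big[z_u\prod_{w\ne v}e^{2i\gamma\varepsilon_{vw}z_w}\Big]
=\sin(2\gamma\varepsilon_{uv})\prod_{w\ne u,v}\cos(2\gamma\varepsilon_{vw}),
$$

which proves Eq. (4).

**The choice of $\gamma$.** Put $N=4m-1$ and $c=1-\cos\frac\pi4>\frac14$. Consider the trigonometric polynomial

$$
F(x)=\Big(c-\sum_e(1-\cos x_e)\Big)\prod_e(1+\cos x_e)^N,
$$

which has degree at most $4m$ in each variable. The constant Fourier coefficient of $(1+\cos x)^N=2^{-N}(e^{ix/2}+e^{-ix/2})^{2N}$ is $a_N=2^{-N}\binom{2N}{N}$. That of $(1-\cos x)(1+\cos x)^N$ is $2a_N-a_{N+1}=a_N/(N+1)$. The constant coefficient of $F$ is therefore

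$$
a_N^m\Big(c-\frac m{N+1}\Big)=a_N^m\Big(c-\frac14\Big)>0.
$$

Now set $x_e=2\gamma\varepsilon_e-\frac\pi4$ for $e\in T$ and $x_e=2\gamma\varepsilon_e+\frac\pi4$ for $e\notin T$. By condition (6), every nonconstant term $e^{ik\cdot x}$ of $F$ has nonzero frequency in $\gamma$, so its average over $\gamma\in[0,L]$ tends to zero as $L\to\infty$. Hence $F>0$ for some $\gamma$, and by continuity on an open interval.

On this interval the first factor of $F$ is positive, which forces $\cos x_e>\cos\frac\pi4$ for every $e$. Modulo $2\pi$, this says that

$$
2\gamma\varepsilon_e\in(0,\tfrac\pi2)\ \text{ for }e\in T,\qquad
2\gamma\varepsilon_e\in(-\tfrac\pi2,0)\ \text{ for }e\notin T.
$$

**The tour.** For these $\gamma$, all cosines in Eq. (4) are positive. Thus $Q(u,v)$ is positive if $\{u,v\}\in T$ and negative otherwise. The first step selects one of the two neighbors of the start node in $T$. In every later step, the partial tour is a path in $T$ whose last node has exactly one available neighbor in $T$, and that neighbor is selected. Every run therefore produces $T$. ∎
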